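# Learning a Best Arm on Any Feedback Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In best arm learning with a feedback graph, playing a vertex reveals a sample from each of its neighbors, and the learner must return an $\epsilon$-best arm with probability $1-\delta$. The worst case sample complexity is known for bandit feedback, full information, and disjoint unions of cliques. For a general graph on $n$ vertices, the known bounds differ by a factor of up to $\ln n$. We show that the sample complexity is governed by the concave program

$$W=\max_y\ \sum_i y_i\Big(\sqrt{\ln(1/\delta)}+\sqrt{\ln(1/y_i)}\Big)^2,$$

where $y$ ranges over the fractional packings of the graph. In detail:

- For every graph and every $\delta\le\min\{1/10,\,1/\ln n\}$, the sample complexity is $\Theta(W/\epsilon^2)$.
- For every sequence of graphs, it is $(1+o(1))\,W/(2\epsilon^2)$ when $\epsilon\to0$ and $\ln\ln n\ll\ln(1/\delta)\ll\ln n$.
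- For constant $\delta$, the formula is correct within a factor $O(\ln\ln n)$, and some graphs attain this factor.

## 1 INTRODUCTION

We study $(\epsilon,\delta)$-PAC learning of a best arm when one action can reveal several arms. There are $n\ge2$ arms, and arm $i$ has an unknown distribution on $[0,1]$ with mean $\mu_i$. The learner knows a family $\mathcal S$ of subsets of $[n]$, called *actions*, whose union is $[n]$. In each round it plays some $S\in\mathcal S$ and receives a fresh, independent sample from every arm in $S$. A *feedback graph* is the case where $\mathcal S$ consists of the out-neighborhoods of a directed graph on $[n]$.

A learner is *$(\epsilon,\delta)$-PAC* if, on every instance, it stops almost surely and with probability at least $1-\delta$ returns an arm of mean at least $\mu^\star-\epsilon$, where $\mu^\star=\max_i\mu_i$. The *sample complexity* $T^\star=T^\star(\mathcal S,\epsilon,\delta)$ is the infimum, over such learners, of the worst case expected number of rounds. Throughout, $0<\epsilon<1/4$, $0<\delta\le1/10$ and $\ell=\ln(1/\delta)$.

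A *packing* is a vector $y\ge0$ with $\sum_{i\in S}y_i\le1$ for all $S\in\mathcal S$. Let $\rho$ be the largest total weight of a packing. By duality, $\rho$ is also the fractional covering number of $\mathcal S$, which for a graph is the fractional domination number. Sampling from an optimal cover and taking a union bound gives an upper bound on $T^\star$, and a standard change of measure gives a lower bound:

$$\Omega\Big(\frac{\rho}{\epsilon^2}\ln\frac1\delta\Big)\ \le\ T^\star\ \le\ O\Big(\frac{\rho}{\epsilon^2}\ln\frac n\delta\Big).$$

The lower bound is tight for bandit feedback [9, 13], and the upper bound is tight for full information. Chen, He and Zhang [6] showed that the answer can lie strictly between them. For disjoint actions of sizes $m_1,m_2,\dots$ and $\delta=0.05$, it is $\Theta(\epsilon^{-2}\sum_j\ln(1+m_j))$. When actions overlap, the learner can regroup the surviving arms as it goes, and to our knowledge no general tight bound was known. This leaves the question:

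> *How many rounds does it take to learn a best arm on a given feedback graph?*

**Main contribution.** Our answer is in terms of

$$W=\max_{y\text{ packing}}\ \sum_{i=1}^n y_i\Big(\sqrt\ell+\sqrt{\ln(1/y_i)}\Big)^2. \tag{1}$$

Let $D$ be the largest number of distinct actions that contain one arm, and let $L=\ln\ln(16D)\ge1$. For a graph, $D$ is at most the maximum in-degree. We prove the following.

1. For every $\mathcal S$, $\epsilon$ and $\delta$, an elimination algorithm learns a best arm in $O(W/\epsilon^2)$ rounds. Every learner needs $\Omega\big(W/(\epsilon^2(1+L/\ell))\big)$ rounds in expectation. Hence $T^\star=\Theta(W/\epsilon^2)$ whenever $\delta\le1/\ln(16D)$.
2. If $\epsilon,\delta\to0$ and $\rho L+\ell=o(W)$, then $T^\star=(1+o(1))\,W/(2\epsilon^2)$. The last condition holds for all graphs when $\ln\ln n\ll\ell\ll\ln n$. It also holds when $\ell\gg L$ and $\rho\to\infty$.
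3. The factor $1+L/\ell$ cannot be improved, even for undirected graphs with self-loops.

The following table lists some values of $W$.

| Feedback | $W$ |
|---|---|
| bandit | between $n\ell$ and $n(\ell+1)$ |
| full information | $(\sqrt\ell+\sqrt{\ln n})^2$ |
| disjoint actions of sizes $m_j\ge2$ | $\sum_j(\sqrt\ell+\sqrt{\ln m_j})^2$ |
| any graph with all in- and out-degrees equal to $d\ge2$ | $\frac nd(\sqrt\ell+\sqrt{\ln d})^2$ |

In all four cases our bounds match up to constants for every $\delta\le1/10$. For arbitrary $\mathcal S$ with $\ell=o(L)$, we determine $T^\star$ only within the factor $1+L/\ell$.

### 1.1 Related work

**Learning an $\epsilon$-best arm.** For bandit feedback, the Median Elimination algorithm of Even-Dar, Mannor and Mansour [9] uses $O(n\ell/\epsilon^2)$ samples, which is optimal by Mannor and Tsitsiklis [13]. Hassidim, Kupfer and Singer [10] achieve $(1+o(1))\,n\ell/(2\epsilon^2)$ for small $\delta\ge1/n$, with a matching bound for elimination algorithms.

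Section 3 uses a technique from [10]: Hoeffding's inequality is applied with one accuracy and confidence to the best arm, and with another to the remaining arms, a few of which are allowed to fail. In our algorithm this split varies from arm to arm and is set by a packing.

**Feedback graphs.** The model is due to Mannor and Shamir [12], and its regret rates were classified by Alon et al. [1]. Fractional covers were used for exploration by Buccapatnam, Eryilmaz and Shroff [4], and the dual packings appear in the regret bounds of Chen et al. [7]. Logarithmic factors in the regret are studied in [6, 8]. The PAC bound of [6] is the closest result to ours. It is the case $D=1$, $\delta=0.05$ of our first result.

**Instance based analysis.** Russo, Song and Pacchiano [14] study exact identification on feedback graphs, with an algorithm that is asymptotically optimal on a fixed instance as $\delta\to0$. That limit hides the terms $\ln(1/y_i)$ in (1). For bandit feedback, an entropy term also appears in the recently proved gap-entropy conjecture [2]. It measures the spread of the gaps, whereas (1) depends only on the feedback and on $\delta$.

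**Lower bounds.** The usual change of measure [11] yields the term $\rho\ell$. To go further we combine two classical devices. One is a tilted distribution between two hypotheses [15]. The other is random sampling followed by deletion, as in the rounding of sparse packing programs [3]. Sums of two square roots like those in (1) are familiar from support recovery [5].

### 1.2 Paper organization

Section 2 studies the program (1) and derives a distribution over actions from it. Section 3 presents the algorithm. Section 4 proves the lower bound and combines the two bounds. Section 5 gives the graphs for which the factor $1+L/\ell$ is attained. Appendix A allows dependence between the samples of one round.

## 2 THE PACKING PROGRAM

Write $x_+=\max\{x,0\}$, and define

$$g(h)=(\sqrt\ell+\sqrt h)^2,\qquad \varphi(y)=y\,g(\ln(1/y)),\qquad\varphi(0)=0.$$

Then $W=\max_y\sum_i\varphi(y_i)$. The function $g$ is increasing and concave. With $h=\ln(1/y)$,

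$$\varphi'(y)=g(h)-g'(h)=(\sqrt\ell+\sqrt h)\big(\sqrt\ell+\sqrt h-1/\sqrt h\big).$$

The first expression shows that $\varphi$ is concave on $[0,1]$. Since $\ell\ge\ln10$, the second shows that it is increasing on $[0,1/2]$.

Every packing has entries at most $1$, and $(1/n,\dots,1/n)$ is always a packing. Therefore

$$\rho\ge1,\qquad W\ge\rho\ell,\qquad W\ge g(\ln n). \tag{2}$$

### 2.1 Examples

If all in- and out-degrees equal $d\ge2$, summing the constraints gives $\sum_iy_i\le n/d$. By Jensen's inequality and monotonicity, the packing $y_i=1/d$ is optimal. The same argument applies to each of several disjoint actions. For bandit feedback, $\varphi(1)=\ell$, and Cauchy–Schwarz gives $\varphi(y)\le e^{-h}(\ell+1)(1+h)\le\ell+1$. This verifies the table.

### 2.2 From packings to actions

For a distribution $p$ on $\mathcal S$, let $p(i)=\Pr_{S\sim p}[i\in S]$.

**Lemma 1.** *There are a packing $y$ with positive entries and a distribution $p$ on $\mathcal S$ such that, for every arm $i$,*

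$$p(i)\ \ge\ \frac{g(\ln(1/y_i))}{(1+\ell^{-1/2})^2\,W}.$$

*Proof.* Let $\psi(y)=y\,g(1+\ln(1/y))$ with $\psi(0)=0$, and let $y$ maximize $\sum_i\psi(y_i)$ over packings. Since $\psi(t)/t\to\infty$ as $t\to0$, a packing with a zero entry is improved by a small step toward the uniform packing. So all $y_i$ are positive.

Put $h_i=\ln(1/y_i)$. By concavity of $g$,

$$\psi'(y_i)=g(1+h_i)-g'(1+h_i)\ge g(h_i).$$

First order optimality now gives, for every packing $z$,

$$\sum_iz_i\,g(h_i)\le\sum_iz_i\psi'(y_i)\le\sum_iy_i\psi'(y_i)\le\sum_i\psi(y_i)\le(1+\ell^{-1/2})^2W.$$

The last step uses $\sqrt\ell+\sqrt{1+h}\le(1+\ell^{-1/2})(\sqrt\ell+\sqrt h)$.

By linear programming duality, there are weights $x_S\ge0$ of total at most $(1+\ell^{-1/2})^2W$ with $\sum_{S\ni i}x_S\ge g(h_i)$ for all $i$. Normalizing $x$ gives $p$. ∎

## 3 PACKING ELIMINATION ALGORITHM

Suppose an arm is sampled $t/(2\epsilon^2)$ times. If it is the best arm, protecting it with confidence $1-\delta$ takes a margin of $\epsilon\sqrt{\ell/t}$. If it is any other arm, it overshoots the rest of $\epsilon$ with probability at most $\exp(-(\sqrt t-\sqrt\ell)^2)$. For $t=g(\ln(1/y_i))$ this probability is $y_i$. So after about $W/(2\epsilon^2)$ rounds drawn from $p$, at most $\rho$ arms overshoot in expectation. Slightly more sampling leaves so few candidates that we can afford to examine them one at a time.

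For that last step we use Median Elimination [9]. Given $k$ arms, $\alpha\in(0,1)$ and $\xi\le1/2$, it makes at most $C_0k\alpha^{-2}\ln(1/\xi)$ pulls, where $C_0$ is an absolute constant. With probability at least $1-\xi$ it returns an arm within $\alpha$ of the best of the $k$. We implement a pull by playing any action that contains the arm.

Fix $\gamma\in(0,1/4]$ and set

$$\Delta=(1-3\gamma)\epsilon,\qquad \ell_1=\ln(6/\delta),\qquad A=1+\gamma+\ell^{-1/2},$$

$$M=\Big\lceil\frac{A^4W}{1-e^{-2\Delta^2}}\Big\rceil,\qquad k=\Big\lceil2e\rho\,\delta^{\gamma^2/2}+\frac4{\gamma^2}\Big\rceil,\qquad s(N)=\exp\Big(-\big(\Delta\sqrt{2N}-\sqrt{\ell_1}\big)_+^2\Big).$$

> **Algorithm 1: Packing Elimination**
>
> **Input:** $\mathcal S,\epsilon,\delta,\gamma$, and the distribution $p$ of Lemma 1.
>
> 1. Draw $S_1,\dots,S_M$ independently from $p$, and let $N_i$ count those that contain $i$. Redraw the list until $\sum_is(N_i)\le2\rho\,\delta^{\gamma^2}$.
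> 2. Play $S_1,\dots,S_M$. Let $\hat\mu_i$ be the empirical mean of arm $i$ and $U_i=\hat\mu_i+\sqrt{\ell_1/(2N_i)}$, with $U_i=\infty$ if $N_i=0$.
> 3. Keep the $\min\{k,n\}$ arms with the largest $U_i$.
>
> **Output:** the result of Median Elimination on the kept arms, with $\alpha=\gamma\epsilon$ and $\xi=\delta/6$.

**The schedule.** Step 1 uses no samples, and it ends quickly.

**Lemma 2.** *Each list drawn in Step 1 is accepted with probability at least $1/2$.*

*Proof.* Let $y$ be the packing of Lemma 1 and $h_i=\ln(1/y_i)$. Put $\tau_i=Mp(i)(1-e^{-2\Delta^2})$. Lemma 1 gives $\tau_i\ge A^2g(h_i)$. Since $\sqrt{\ell_1}\le\sqrt\ell+1$,

$$\sqrt{\tau_i}-\sqrt{\ell_1}\ \ge\ \gamma\sqrt\ell+\sqrt{h_i}. \tag{3}$$

For $u,v\ge0$ and $\theta\in(0,1)$, Cauchy–Schwarz applied to $u\le(u-v)_++v$ gives

$$(u-v)_+^2\ \ge\ \theta u^2-\frac{\theta}{1-\theta}\,v^2. \tag{4}$$

The count $N_i$ is binomial with parameters $M$ and $p(i)$, and $1-e^{-2\theta\Delta^2}\ge\theta(1-e^{-2\Delta^2})$. Hence

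$$\mathbb E\,s(N_i)\le e^{\theta\ell_1/(1-\theta)}\,\mathbb E\,e^{-2\theta\Delta^2N_i}\le\exp\Big(\frac{\theta\ell_1}{1-\theta}-\theta\tau_i\Big).$$

For $\theta=1-\sqrt{\ell_1/\tau_i}$ the exponent equals $-(\sqrt{\tau_i}-\sqrt{\ell_1})^2$. By (3), $\mathbb E\,s(N_i)\le\delta^{\gamma^2}y_i$. Sum over $i$ and apply Markov's inequality. ∎

**Likelihood of keeping a good arm.** Condition on the accepted list and fix a best arm $i^\star$. Call arm $i$ *inflated* if $U_i>\mu_i+\Delta$. Hoeffding's inequality gives

$$\Pr[U_{i^\star}<\mu^\star]\le\delta/6,\qquad\Pr[i\text{ is inflated}]\le s(N_i). \tag{5}$$

**Lemma 3.** *With probability at least $1-\delta/6-\delta^2$, some kept arm has mean at least $\mu^\star-\Delta$.*

*Proof.* Arms are inflated independently. By a union bound over sets of $k$ arms, the probability that at least $k$ are inflated is at most

$$\frac{(2\rho\,\delta^{\gamma^2})^k}{k!}\le\Big(\frac{2e\rho\,\delta^{\gamma^2}}{k}\Big)^k\le\delta^{\gamma^2k/2}\le\delta^2.$$

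Suppose that fewer than $k$ arms are inflated and that $U_{i^\star}\ge\mu^\star$. If $i^\star$ is kept, the claim holds. Otherwise $k$ arms are kept, and each has $U_j\ge U_{i^\star}\ge\mu^\star$. One of them is not inflated, so its mean is at least $U_j-\Delta\ge\mu^\star-\Delta$. ∎

**Theorem 1.** *Packing Elimination is $(\epsilon,\delta)$-PAC, and it never uses more than*

$$A^4W\Big(\frac1{2(1-3\gamma)^2\epsilon^2}+1\Big)+1+\frac{C_0\,k\,\ell_1}{\gamma^2\epsilon^2} \tag{6}$$

*rounds. For $\gamma=1/4$ this is $O(W/\epsilon^2)$.*

*Proof.* By Lemma 3 and the guarantee of Median Elimination, the output is within $\Delta+\gamma\epsilon\le\epsilon$ of $\mu^\star$, except with probability $\delta/3+\delta^2\le\delta$. The bound (6) follows from $1/(1-e^{-x})\le1/x+1$. For $\gamma=1/4$ we have $A\le2$ and $k=O(\rho)$, so $k\ell_1=O(\rho\ell)=O(W)$ by (2). ∎

### 3.1 Asymptotic sample complexity

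Consider any sequence of problems with $\epsilon,\delta\to0$ and $\ell=o(W)$. For fixed $\gamma$, (2) gives

$$\frac{k\ell}{W}\le2e\,\delta^{\gamma^2/2}+\Big(\frac4{\gamma^2}+1\Big)\frac\ell W\longrightarrow0.$$

So the last term of (6) is $o(W/\epsilon^2)$, and $\limsup 2\epsilon^2T^\star/W\le(1+\gamma)^4/(1-3\gamma)^2$. Letting $\gamma\to0$ gives

$$T^\star\le(1+o(1))\frac W{2\epsilon^2}. \tag{7}$$

## 4 LOWER BOUND

Fix an arbitrary $(\epsilon,\delta)$-PAC learner. Let $T$ be its number of rounds, $\hat\imath$ its output, and $N_i$ the number of samples it sees from arm $i$.

Fix $\epsilon'\in(\epsilon,1/4)$ and put $\kappa=1/(1-4\epsilon'^2)\le4/3$. Under $P_0$, every arm is Bernoulli with mean $1/2$. Under $P_i$, the mean of arm $i$ is raised to $1/2+\epsilon'$. Arm $i$ is then the only correct answer, so $P_i(\hat\imath\ne i)\le\delta$. We bound $\mathbb E_0T$ from below, and may assume it is finite.

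Write $\mathrm{kl}$ for the relative entropy between Bernoulli distributions and $\operatorname{logit}x=\ln\frac x{1-x}$. On $[1/2,1/2+\epsilon']$ the derivative of $\operatorname{logit}$ is at most $4\kappa$. So for $r,r'$ in this interval,

$$|\operatorname{logit}r-\operatorname{logit}r'|\le4\kappa|r-r'|,\qquad\mathrm{kl}(r,r')\le2\kappa(r-r')^2. \tag{8}$$

We first record the standard bound.

**Claim 1.** $T^\star\ge\rho\ell/(32\epsilon^2)$.

*Proof.* A round can be viewed as pulling the arms of an action one after another. Lemma 1 of [11] therefore gives $\mathbb E_0[N_i]\,\mathrm{kl}(\frac12,\frac12+\epsilon')\ge\mathrm{kl}(P_0(E),P_i(E))$ for every event $E$ determined by the run.

All arms except at most one satisfy $P_0(\hat\imath=i)\le1/2$. For these arms and $E=\{\hat\imath=i\}$, the right side is at least $\frac12\ln\frac1{4\delta}\ge\ell/6$. By (8), $\mathbb E_0N_i\ge\ell/(16\epsilon'^2)$.

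We have $T\ge N_i$ for each $i$, and $T\ge\sum_iy_iN_i$ for each packing $y$. Hence $\mathbb E_0T\ge\max\{1,\rho-1\}\,\ell/(16\epsilon'^2)$. Use $\max\{1,\rho-1\}\ge\rho/2$ and let $\epsilon'\downarrow\epsilon$. ∎

### 4.1 Decoys

Although all arms are fair under $P_0$, some look good for a long time by chance. We will mark a sparse random set of such arms, the *decoys*. The learner must sample a decoy many times before dismissing it, and no action reveals many decoys at once. The marks exist only in the analysis, so every arm still has mean $1/2$.

The next lemma supplies the law of a decoy's samples. Fix $\eta\in[\delta,1/10]$ and let $w=\sqrt{\ln(2/\eta)}$. Write $B_r$ for the law of $m$ independent Bernoulli variables of mean $r$.

**Lemma 4.** *Let $a,b\ge0$, and let $m\ge0$ be an integer with*

$$\epsilon'\sqrt{2m}\ \le\ \Big(\frac{\sqrt a+\sqrt b}{\sqrt\kappa}-2w\Big)_+.$$

*Then there is a measure $\nu$ on $\{0,1\}^m$, of total mass between $1-\eta$ and $1$, such that $\nu\le e^aB_{1/2}$ and $\nu\le e^bB_{1/2+\epsilon'}$ pointwise.*

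*Proof.* The case $m=0$ is trivial. Otherwise, the hypothesis lets us choose $r\in[1/2,1/2+\epsilon']$ with

$$\sqrt{2m}\,(r-\tfrac12)\le(\sqrt{a/\kappa}-w)_+,\qquad\sqrt{2m}\,(\tfrac12+\epsilon'-r)\le(\sqrt{b/\kappa}-w)_+.$$

Let $\nu$ be the restriction of $B_r$ to the strings $x$ whose number of ones $|x|$ is within $w\sqrt{m/2}$ of $mr$. By Hoeffding's inequality, its mass is at least $1-2e^{-w^2}=1-\eta$.

Let $r'$ be either endpoint of the interval and $v=\sqrt{2m}\,|r-r'|$. For $x$ in the support of $\nu$, (8) gives

$$\ln\frac{B_r(x)}{B_{r'}(x)}=m\,\mathrm{kl}(r,r')+(|x|-mr)(\operatorname{logit}r-\operatorname{logit}r')\le\kappa(v^2+2vw).$$

The right side is $0$ if $v=0$, and at most $\kappa(v+w)^2$ otherwise. By the choice of $r$, it is at most $a$ for $r'=1/2$ and at most $b$ for $r'=1/2+\epsilon'$. ∎

### 4.2 Charging rounds to decoys

**Theorem 2.** *Let $\delta\le\eta\le1/10$, $K=3\eta^{-2}\ln(D/\eta)$ and $\beta=\sqrt{\ln K}+4\sqrt{\ln(2/\eta)}$. Then*

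$$2\epsilon^2(1+2\eta)\,T^\star\ \ge\ (1-3\eta)(1-4\epsilon^2)\Big(\sqrt{(1-\eta)W}-\beta\sqrt\rho\Big)_+^2-\eta W-\ell.$$

*Proof.* Let $y^\star$ attain $W$ and put $y_i=(1-\eta)y_i^\star+\eta/n$. This is a packing, and concavity gives $\sum_i\varphi(y_i)\ge(1-\eta)W$. Define

$$q_i=\min\{1,Ky_i\},\qquad\omega_i=\frac{y_i}{q_i}=\max\Big\{y_i,\frac1K\Big\},\qquad a_i=\ln\frac1{q_i},\qquad b=\ln\frac\eta\delta,$$

$$I_i=\Big(\frac{\sqrt{a_i}+\sqrt b}{\sqrt\kappa}-2w\Big)_+^2,\qquad m_i=\Big\lfloor\frac{I_i}{2\epsilon'^2}\Big\rfloor.$$

Call arm $i$ *heavy* if $q_i=1$, and *light* otherwise. Note that $K\ge1/\eta$.

*Marking the decoys.* Generate all samples of all arms in advance under $P_0$. Let $\nu_i$ be the measure of Lemma 4 for $a_i,b,m_i$. If the first $m_i$ samples of arm $i$ form the string $x$, set $Z_i=1$ with probability $q_i\nu_i(x)/B_{1/2}(x)$, and set $Z_i=0$ otherwise. This probability is at most $1$ by Lemma 4. Each mark uses fresh randomness, so the $Z_i$ are independent, and

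$$(1-\eta)q_i\le P_0(Z_i=1)\le q_i. \tag{9}$$

*A decoy is rarely dismissed early.* Let $F_i=\{N_i\le m_i,\ \hat\imath\ne i\}$. This event is determined by the first $m_i$ samples of arm $i$, the samples of the other arms, and the learner's randomness. Its conditional probability $f_i(x)$, given that those $m_i$ samples equal $x$, is therefore the same under $P_0$ and $P_i$. Hence

$$P_0(Z_i=1,F_i)=q_i\sum_x\nu_i(x)f_i(x)\le q_ie^bP_i(F_i)\le\eta q_i. \tag{10}$$

*A decoy is rarely in a crowded action.* Let $O_i$ be the event that some action $S\ni i$ satisfies

$$\sum_{j\in S\setminus\{i\}}\omega_jZ_j>\sum_{j\in S\setminus\{i\}}y_j+\eta.$$

Fix $S\ni i$. A heavy arm $j$ contributes at most $y_j$ to the left side. Let $J$ be the set of light arms in $S\setminus\{i\}$. These contribute $Y/K$, where $Y=\sum_{j\in J}Z_j$ has mean at most $K\sum_{j\in J}y_j\le K$. So the displayed inequality forces $Y>\mathbb EY+\eta K$. By Bernstein's inequality this has probability at most $e^{-\eta^2K/3}=\eta/D$.

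At most $D$ actions contain $i$, and $O_i$ is independent of $Z_i$. Therefore

$$P_0(Z_i=1,O_i)\le\eta q_i. \tag{11}$$

*Counting rounds.* Let $G$ be the set of arms $i$ for which $Z_i=1$ and neither $F_i$ nor $O_i$ occurs. By (9)–(11), $P_0(i\in G)\ge(1-3\eta)q_i$.

If an action $S$ contains some $i\in G$, then

$$\sum_{j\in S\cap G}\omega_j\le\omega_i+\sum_{j\in S\setminus\{i\}}y_j+\eta\le1+\frac1K+\eta\le1+2\eta.$$

The bound $1+2\eta$ also holds if $S$ misses $G$. It thus holds for all actions simultaneously, however the learner chooses among them. Summing over rounds gives $\sum_{i\in G}\omega_iN_i\le(1+2\eta)T$.

Every $i\in G$ other than $\hat\imath$ has $N_i\ge m_i+1>I_i/(2\epsilon'^2)$. Taking expectations and using $\omega_iq_i=y_i$,

$$2\epsilon'^2(1+2\eta)\,\mathbb E_0T\ \ge\ (1-3\eta)\sum_iy_iI_i-\max_i\omega_iI_i. \tag{12}$$

*Evaluating the bound.* A heavy arm has $a_i=0$ and $\omega_i\le1$, so $\omega_iI_i\le b\le\ell$. A light arm has $q_i\ge K\eta/n\ge1/n$. For such an arm, (2) gives $I_i\le g(\ln n)\le W$, so $\omega_iI_i\le W/K\le\eta W$. The last term of (12) is therefore at most $\ell+\eta W$.

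For the sum, we have $\sqrt{a_i}\ge\sqrt{\ln(1/y_i)}-\sqrt{\ln K}$, $\sqrt b\ge\sqrt\ell-w$ and $2\sqrt\kappa\le3$. Hence

$$\sqrt\ell+\sqrt{\ln(1/y_i)}\le\sqrt{\kappa I_i}+\beta.$$

Minkowski's inequality with weights $y_i$ gives

$$\sqrt{(1-\eta)W}\le\Big(\kappa\sum_iy_iI_i\Big)^{1/2}+\beta\sqrt\rho.$$

Substitute both estimates into (12) and let $\epsilon'\downarrow\epsilon$. ∎

### 4.3 Matching the upper bound

**Theorem 3.** *There is an absolute constant $C$ such that, for all $\mathcal S$, $\epsilon$ and $\delta$,*

$$\frac{W}{C\,(1+L/\ell)\,\epsilon^2}\ \le\ T^\star\ \le\ \frac{CW}{\epsilon^2}.$$

*Moreover, along any sequence of problems with $\epsilon,\delta\to0$ and $\rho L+\ell=o(W)$,*

$$T^\star=(1+o(1))\frac W{2\epsilon^2}.$$

*Proof.* The upper bounds are Theorem 1 and (7).

For fixed $\eta$ we have $\beta^2=O(L)$. Apply Theorem 2 with $\eta=1/10$, and then (4) with $\theta=1/2$. Since $(1-3\eta)(1-4\epsilon^2)\ge0.525$,

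$$2.4\,\epsilon^2T^\star\ge0.525\,(0.45\,W-\beta^2\rho)-0.1\,W-\ell\ge W/8-\beta^2\rho-\ell.$$

Claim 1 gives $\ell\le\rho\ell\le32\epsilon^2T^\star$. So for an absolute constant $C_1$,

$$W\le C_1\big(\epsilon^2T^\star+\rho L\big). \tag{13}$$

Claim 1 also gives $\rho L\le32(L/\ell)\,\epsilon^2T^\star$, which proves the first lower bound.

For the second, fix $\eta$. Eventually $\delta\le\eta$, and $\beta^2\rho+\ell=o(W)$. Theorem 2 gives

$$\liminf\frac{2\epsilon^2T^\star}W\ge\frac{(1-3\eta)(1-\eta)-\eta}{1+2\eta},$$

and the right side tends to $1$ as $\eta\to0$. ∎

By (2), $\rho L/W\le L/\ell$ and $\ell/W\le\min\{1/\rho,\ \ell/\ln n\}$. This gives the sufficient conditions stated in the introduction. Regular graphs need no relation between $\ell$ and $L$.

**Corollary 1.** *For every graph with all in- and out-degrees equal to $d\ge2$, and every $\delta\le1/10$, we have $T^\star=\Theta\big(\frac n{d\epsilon^2}\ln\frac d\delta\big)$. If $\epsilon,\delta\to0$ and $n/d\to\infty$, then*

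$$T^\star=(1+o(1))\,\frac n{2d\epsilon^2}\Big(\sqrt{\ln(1/\delta)}+\sqrt{\ln d}\Big)^2.$$

*Proof.* Here $\rho=n/d$ and $D\le d$, so $\rho L/W\le\ln\ln(16d)/(\ell+\ln d)$. If $d$ exceeds a suitable absolute constant, then $C_1\rho L\le W/2$ and (13) gives the lower bound. Otherwise $L=O(1)$ and Theorem 3 gives it. For the second statement, $\rho L/W\to0$ uniformly in $d$ as $\ell\to\infty$, and $\ell/W\le d/n\to0$. ∎

## 5 LARGE FAILURE PROBABILITIES

The term $L$ came from requiring that no action through a decoy be crowded. If there are enough actions to collect any small set of survivors, the learner can do better than $W/\epsilon^2$.

**Theorem 4.** *There are an absolute constant $C$ and arbitrarily large undirected graphs with self-loops for which, for all $\epsilon$ and $\delta$,*

$$T^\star\le C\,\frac{\ell}{\ln\ln n}\cdot\frac W{\epsilon^2}.$$

*Proof.* Let $d\ge4$ be a power of two. Take $d^3$ *core* vertices. For each set of $d$ core vertices, add a *helper* vertex adjacent to that set and to all other helpers. Add all self-loops. Then $n\le d^{3d}$, so $\ln n=O(d^2)$ and $\ln\ln n=O(\ln d)$. Giving weight $1/d$ to each core vertex and $0$ to each helper defines a packing, so $W\ge d^2\ln d$. It remains to learn a best arm in $O(d^2\ell/\epsilon^2)$ rounds.

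We apply the halving step of [9] to the core until $d$ core arms remain. In phase $r=0,1,\dots$, put $\alpha_r=\frac\epsilon8(3/4)^r$ and $\xi_r=\delta/2^{r+2}$. Split the $d^3/2^r$ survivors into blocks of size $d$, and play the helper of each block $\lceil2\alpha_r^{-2}\ln(3/\xi_r)\rceil$ times. Keep the half with the largest empirical means in this phase.

The best survivor is underestimated by more than $\alpha_r/2$ with probability at most $\xi_r/3$. By Markov's inequality, at least half of the survivors are overestimated by more than $\alpha_r/2$ with probability at most $2\xi_r/3$. If neither happens, the best surviving mean drops by at most $\alpha_r$. Over all phases it therefore drops by at most $\epsilon/2$, except with probability $\delta/2$. The number of rounds is

$$O\Big(\sum_{r\ge0}\frac{d^2}{2^r}\Big(\frac{16}9\Big)^r\,\frac{\ell+r}{\epsilon^2}\Big)=O\Big(\frac{d^2\ell}{\epsilon^2}\Big).$$

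The helper of the last $d$ core arms reveals those arms and all helpers. Play it $\lceil8\epsilon^{-2}\ln(4n/\delta)\rceil=O(d^2\ell/\epsilon^2)$ times, and return the empirically best arm among those it reveals. Except with probability $\delta/2$, all these estimates are accurate to $\epsilon/4$, so this step loses at most another $\epsilon/2$. ∎

Together, Theorems 3 and 4 show that $T^\star=\Theta(W/\epsilon^2)$ holds uniformly over graphs when $\delta\le(\ln n)^{-\Omega(1)}$, and fails for some graphs when $\delta=(\ln n)^{-o(1)}$.

## References

[1] N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren. Online learning with feedback graphs: Beyond bandits. *COLT*, 2015.

[2] P. M. Aronow, N. Kallus, and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

[3] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing*, 8, 2012.

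[4] S. Buccapatnam, A. Eryilmaz, and N. B. Shroff. Stochastic bandits with side observations on networks. *SIGMETRICS*, 2014.

[5] C. Butucea, M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov. Variable selection with Hamming loss. *Annals of Statistics*, 46(5), 2018.

[6] H. Chen, Y. He, and C. Zhang. On interpolating experts and multi-armed bandits. *ICML*, 2024.

[7] H. Chen, Z. Huang, S. Li, and C. Zhang. Understanding bandits with graph feedback. *NeurIPS*, 2021.

[8] K. Eldowa, E. Esposito, T. Cesari, and N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. *NeurIPS*, 2023.

[9] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

[10] A. Hassidim, R. Kupfer, and Y. Singer. An optimal elimination algorithm for learning a best arm. *NeurIPS*, 2020.

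[11] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

[12] S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. *NeurIPS*, 2011.

[13] S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5, 2004.

[14] A. Russo, Y. Song, and A. Pacchiano. Pure exploration with feedback graphs. *AISTATS*, 2025.

[15] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels. I. *Information and Control*, 10, 1967.

## A Dependent Samples

Suppose that each round draws a fresh vector from an arbitrary unknown distribution on $[0,1]^n$, and the learner sees the coordinates in its action. This covers, for example, several predictors evaluated on the same data point.

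**Theorem 5.** *Theorem 3 also holds in this model.*

*Proof.* The lower bounds use product distributions, so they still apply. For the upper bounds, (5) remains valid because it involves one arm at a time. Median Elimination remains valid because its pulls use separate rounds. If $k\ge n$, all arms are kept and nothing changes.

Otherwise we add a test to Algorithm 1. Let $c$ be its output and $U_{\min}$ the smallest $U_i$ among the kept arms. Sample $c$ another $\lceil\ln(12/\delta)/(2\gamma^2\epsilon^2)\rceil$ times. The resulting mean $\tilde\mu$ is within $\gamma\epsilon$ of $\mu_c$, except with probability $\delta/6$. Accept $c$ if $\tilde\mu\ge U_{\min}-(1-\gamma)\epsilon$, and otherwise start a new run with fresh samples.

*Accepted arms are good.* Suppose that Median Elimination succeeds, $\tilde\mu$ is accurate, and $U_{i^\star}\ge\mu^\star$. If $i^\star$ is kept, then $\mu_c\ge\mu^\star-\gamma\epsilon$. If it is not kept and $c$ is accepted, then $\mu_c\ge U_{\min}-\epsilon\ge U_{i^\star}-\epsilon\ge\mu^\star-\epsilon$. So a run accepts a wrong arm with probability at most $\delta/2$.

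*Runs usually accept.* By (5) and Markov's inequality, at least $k$ arms are inflated with probability at most $2\rho\,\delta^{\gamma^2}/k\le\delta^{\gamma^2/2}/e$. Otherwise some kept arm has mean at least $U_{\min}-\Delta$. If Median Elimination then succeeds and $\tilde\mu$ is accurate,

$$\tilde\mu\ge U_{\min}-\Delta-2\gamma\epsilon=U_{\min}-(1-\gamma)\epsilon.$$

A run therefore accepts with probability $\pi\ge1-\delta^{\gamma^2/2}/e-\delta/3\ge1/2$.

The overall error probability is at most $\delta/(2\pi)\le\delta$. The expected number of runs is $1/\pi\le2$, and it tends to $1$ as $\delta\to0$ for fixed $\gamma$. Each run costs at most (6) plus $O(\ell/(\gamma\epsilon)^2)$ rounds, so both upper bounds follow as before. ∎

## B Discussion

In the regime where the leading constant is determined, an optimal learner needs little adaptivity. It spends all but a vanishing fraction of its budget on a schedule fixed before any sample is seen, and it ignores side observations afterward.

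Two cases remain open. When $\ell=o(L)$, Theorem 4 shows that a constant factor characterization for all graphs needs a quantity other than $W$, and we do not provide one. When $W=O(\ell)$, which forces $\rho=O(1)$ and $\ln n=O(\ell)$, Theorem 1 and Claim 1 give $T^\star=\Theta(\ell/\epsilon^2)$, but we do not determine the leading constant.
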